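# A Short Proof of the Probabilistic Capacity Formula for Hopfield Associative Memory

Claude

*Autonomous unpublished manuscript*

#### Abstract

Lee, Kothari, and Shin gave an integral formula for the probability that $m$ independent, uniformly random patterns are all stable in a Hopfield memory with $n$ on/off neurons and Hebbian weights. The formula is an approximation and fails as an exact identity. This paper proves that its error is at most $C(\log n)^{-1/5}$ for all $n,m\ge2$, where $C$ is an absolute constant. The proof replaces the signals of the neurons by Gaussian signals, one neuron at a time, and then compares two one-dimensional integrals. It uses no martingale theory or central limit theorem, and it makes no independence assumption about the noise.

## 1. Introduction

A Hopfield network [8] has stored a pattern when that pattern is a fixed point of the dynamics. For random patterns, the basic quantity is the probability that all of them are stored. It is difficult to compute because the $nm$ stability conditions involve the same weights.

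The main theorem of Lee, Kothari, and Shin [10, Theorem 4.4] expresses this probability as the $n$th power of a normal integral. Their derivation passes through eight propositions, three preliminary theorems, Brown's martingale central limit theorem, and the Cramér–Wold device. It then neglects the dependence between neurons, and it gives no error estimate.

The formula cannot be proved as a literal equality, since it is false for $n=m=2$. We prove it in the sense in which it is used in [10]: it approximates the probability that all the patterns are stable at all the neurons. The error tends to zero as $n\to\infty$, uniformly over $m\ge2$. We know of no earlier complete proof of this statement.

The simplification comes from treating the whole network at once. A single covariance calculation takes the place of the separate moment calculations in [10], and a single replacement argument gives both normality and independence between neurons. The tools are Taylor's formula, Hölder's inequality, and standard tail bounds.

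Section 2 describes the model. Section 3 reviews the earlier estimates and outlines our method. Section 4 contains the proof, section 5 gives its consequences for the information capacity, and section 6 concludes.

## 2. The Hopfield associative memory

The network has $n\ge2$ neurons and stores $m\ge2$ patterns $\mathbf V^s=[v_1^s,\dots,v_n^s]\in\{0,1\}^n$. Throughout the paper we make the following assumption.

**Assumption 2.1.** The $nm$ bits $v_i^s$ are independent and uniform on $\{0,1\}$.

Put $X_i^s=2v_i^s-1$ and $X_i=(X_i^1,\dots,X_i^m)$. The Hebbian weights are $w_{ii}=0$ and
$$w_{ij}=\sum_{s=1}^m X_i^sX_j^s\qquad(i\ne j).$$
When updated in the state $\mathbf V$, neuron $i$ takes the value $1$ if $\sum_jw_{ij}v_j\ge0$ and the value $0$ otherwise.

**Definition 2.1.** A pattern is *stable* if no update changes it. We write $\mathbf P(\mathbf S_m)$ for the probability that all $m$ patterns are stable.

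This is the notion expressed by the invariance conditions IC 3.1 and IC 3.2 of [10].

**Definition 2.2** ([10]). The *information capacity* $\mathbf I_\alpha$ is the largest $m$ with $\mathbf P(\mathbf S_m)\ge\alpha$.

The two invariance conditions can be combined by means of the *margins*
$$M_i^s=X_i^s\sum_{j\ne i}w_{ij}v_j^s .$$
Positive margins imply stability, and stability implies nonnegative margins. Hence
$$\mathbf P\Big(\min_{i,s}M_i^s>0\Big)\le\mathbf P(\mathbf S_m)\le\mathbf P\Big(\min_{i,s}M_i^s\ge0\Big).\tag{2.1}$$

## 3. Information capacity heuristics

### 3.1 Earlier estimates

For neurons with states $\pm1$, McEliece, Posner, Rodemich, and Venkatesh [12] obtained the capacity $n/(4\log n)$ for exact recovery of every pattern. Komlós and Paturi [9] analyzed the domains of attraction in that model. For on/off neurons, the heuristic of Weisbuch [14], as reviewed in [10], treats all the stability conditions as independent and normal.

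The formula of [10] allows for correlation between the conditions at one neuron. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and set
$$\sigma^2=\frac{(n-1)(2m-1)}4,\qquad h=\frac{n-1}{2\sigma}=\sqrt{\frac{n-1}{2m-1}},\qquad \rho=\frac{m-2}{2m-1}\in\big[0,\tfrac12\big).$$
Theorem 4.4 of [10] asserts that $\mathbf P(\mathbf S_m)$ is given by
$$F(n,m)=\left[\int_{-\infty}^{\infty}\Phi^m\!\left(\frac{h-\sqrt\rho\,z}{\sqrt{1-\rho}}\right)\phi(z)\,dz\right]^n.\tag{3.1}$$
The printed statement has $\sqrt\sigma$ in the denominator of $h$. This is a misprint, as Corollary 4.1 of [10] shows.

**Remark.** For $n=m=2$, both patterns are stable exactly when both equal $[1,1]$ or both belong to $\{[1,0],[0,1]\}$. Thus $\mathbf P(\mathbf S_2)=5/16$, whereas $F(2,2)=\Phi^4(1/\sqrt3)<0.27$. An error term is therefore unavoidable.

A proof of the approximation must settle three points left open in [10].

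1. The limit theorem there keeps $m$ fixed. The probability passes from $1$ to $0$ only when $m$ is of order $n/\log n$.
2. Small correlations between neurons do not by themselves justify the $n$th power.
3. The variables studied there express the invariance condition for an off neuron. At an on neuron the noise enters with the opposite sign. Given $X_i$, the correlation between two margins of neuron $i$ is close to $+1/2$ or $-1/2$, according as its two states agree or differ.

### 3.2 The proposed method

Proposition 4.2 settles the first two points by the replacement method of Lindeberg [11]. Its combination with a smoothed maximum follows Chatterjee [2] and Chernozhukov, Chetverikov, and Kato [3]. The density bound used to remove the smoothing is an elementary case of Nazarov's inequality [13].

The additional difficulty here is that each neuron both sends a signal and has stability conditions of its own. We omit those conditions while its signal is being replaced, in the spirit of the cavity method. Identity (4.5) gives the exact effect of the omission, and symmetry shows that it is small. Exchangeability is used in a different way in the Lindeberg argument of [4].

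Proposition 4.3 settles the third point. The Gaussian array involved is a variant of Derrida's two-level generalized random energy model [5], and the truncation of its first level is a familiar device there [1]. The one-factor representation of equally correlated normal variables is that of Gupta [7], as in [10]. We use these ideas but none of the theorems of the cited papers.

## 4. Capacity based on Gaussian replacement

The letters $c,C$ denote positive absolute constants that may change from line to line. By enlarging $C$, we may assume that $n$ is large. We write $Q=1-\Phi$, and $\|y\|$ for the largest absolute entry of an array $y$.

We use the standard tail bounds (see [6] for Mills' ratio)
$$Q(y)\le e^{-y^2/2},\qquad \frac{c\,\phi(y)}{1+y}\le Q(y)\le\frac{C\phi(y)}{1+y}\qquad(y\ge0).\tag{4.1}$$
We also use the following consequence of the union bound. If $N\ge2$ variables each satisfy $\mathbf P(|\zeta|>x)\le2e^{-x^2/2}$ for all $x>0$, then their largest absolute value has $L^3$ norm at most $C\sqrt{\log N}$. This applies to standard normal variables and, by Hoeffding's inequality, to the variables $w_{ik}/\sqrt m$. In particular, $K=\max_{i\ne k}|w_{ik}|$ has $L^3$ norm at most $C\sqrt{m\log n}$.

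Fix $\ell$ with $1\le\ell\le\min(m,n)$. We test the first $\ell$ patterns, so arrays have rows $1\le i\le n$ and columns $1\le s\le\ell$. Let $Z^j_{is}$, for $1\le i,j\le n$ and $0\le s\le\ell$, be independent standard normal variables, independent of the patterns.

The centered signal of neuron $j$ and its Gaussian substitute are the arrays
$$\xi^j_{is}=\frac{\frac12-X_i^sw_{ij}v_j^s}{\sigma},\qquad \eta^j_{is}=\frac{\sqrt\rho\,X_i^sZ^j_{i0}+\sqrt{1-\rho}\,Z^j_{is}}{\sqrt{n-1}}\qquad(i\ne j),$$
with $\xi^j_{js}=\eta^j_{js}=0$. Their sums $U=\sum_j\xi^j$ and $G=\sum_j\eta^j$ have entries
$$U_{is}=h-M_i^s/\sigma,\qquad G_{is}=\sqrt\rho\,X_i^sZ_{i0}+\sqrt{1-\rho}\,Z_{is}.\tag{4.2}$$
Here the $Z_{is}=\sum_{j\ne i}Z^j_{is}/\sqrt{n-1}$ are again independent standard normal variables, independent of the patterns. In particular, the rows of $G$ are independent.

Let $\mathbf E_j$ denote expectation over $X_j$ and $Z^j$ alone, and put $\lambda=\sqrt{(\log n)/n}$.

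**Proposition 4.1.** *Under $\mathbf E_j$, the arrays $\xi^j$ and $\eta^j$ have mean zero, and corresponding entries of their covariance matrices differ by at most $(K+2)/\sigma^2$. Moreover, $\|\xi^j\|$ and $\|\eta^j\|$ have $L^3$ norms at most $C\lambda$.*

**Proof.** Let $i,k\ne j$. Since $\mathbf E_j(w_{ij}v_j^s)=X_i^s/2$, the means vanish. Expanding the weights gives
$$\sigma^2\,\mathbf E_j(\xi^j_{is}\xi^j_{kr})=X_i^sX_k^r\sum_{p,q=1}^mX_i^pX_k^q\,\mathbf E(X_j^pX_j^qv_j^sv_j^r)-\frac14 .$$
For $p=q$ the last expectation is $(1+\delta_{sr})/4$, where $\delta_{sr}$ is the Kronecker symbol. For $p\ne q$ it is $1/4$ if $\{p,q\}=\{s,r\}$ and $0$ otherwise. Therefore, for some $|\theta|\le3/4$,
$$\sigma^2\,\mathbf E_j(\xi^j_{is}\xi^j_{kr})=X_i^sX_k^r\,\frac{(X_i\cdot X_k)(1+\delta_{sr})}4+\theta .$$
On the other hand,
$$\sigma^2\,\mathbf E_j(\eta^j_{is}\eta^j_{kr})=X_i^sX_k^r\,\delta_{ik}\,\frac{m-2+(m+1)\delta_{sr}}4 .$$
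The covariance bound follows because $X_i\cdot X_i=m$ and $|X_i\cdot X_k|\le K$ for $i\ne k$.

Finally, $\|\xi^j\|\le(K+1)/\sigma$ with $\sigma^2\ge cnm$, and $\|\eta^j\|\le2\max_{i,s}|Z^j_{is}|/\sqrt{n-1}$. These give the $L^3$ bounds. ∎

**Proposition 4.2.** *Suppose that $m\ge\sqrt n$. For every real $t$, both $\mathbf P(\max U<t)$ and $\mathbf P(\max U\le t)$ are within $C(\log n)^{-1/2}$ of $D(t)=\mathbf P(\max G\le t)$.*

**Proof.** *The test function.* Put $\beta=(\log n)^2$ and
$$W_i(y)=\sum_{s\le\ell}e^{\beta(y_{is}-t)},\qquad W=\sum_iW_i,\qquad f=\frac1{1+W},\qquad \pi_i=\frac{W_i}{1+W}.$$
The absolute values of the partial derivatives of $W$ of order $k$ sum to $\beta^kW$. By the chain rule, those of $f$ sum to at most $C\beta^k$ for $k=1,2,3$. The same bound holds for $g=1/(1+\sum_{i\ne j}W_i)$, the function obtained by omitting row $j$.

*Replacing one signal.* Let $H^j=\sum_{k\le j}\eta^k+\sum_{k>j}\xi^k$, so that $H^0=U$ and $H^n=G$. Fix $j$ and write
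$$H^{j-1}=Y+\xi^j,\qquad H^j=Y+\eta^j.$$
Outside row $j$, the array $Y$ does not involve $X_j$ or $Z^j$. Hence $g$ and its derivatives at $Y$ are constant under $\mathbf E_j$. Taylor's formula at $Y$ and Proposition 4.1 give
$$|\mathbf E\,g(H^j)-\mathbf E\,g(H^{j-1})|\le C\beta^2\,\frac{\sqrt{m\log n}}{nm}+C\beta^3\lambda^3.\tag{4.3}$$

We next restore row $j$. Relabeling the neurons $1,\dots,j$, in both the patterns and the normal variables, permutes the rows of $H^j$ and preserves its distribution. So $\pi_1(H^j),\dots,\pi_j(H^j)$ have equal means, and their sum is at most $1$. The same reasoning applies to the neurons $j,\dots,n$ in $H^{j-1}$. Thus
$$\mathbf E\,\pi_j(H^j)\le\frac1j,\qquad \mathbf E\,\pi_j(H^{j-1})\le\frac1{n-j+1}.\tag{4.4}$$

If two arrays $y,y'$ agree in row $j$, then $1/f(y)-1/f(y')=1/g(y)-1/g(y')$. Since $f=(1-\pi_j)g$, it follows that
$$f(y')-f(y)=\big(1-\pi_j(y)\big)\big(1-\pi_j(y')\big)\big(g(y')-g(y)\big).\tag{4.5}$$
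The increments of $f$ and $g$ therefore differ by at most $C\beta\,(\pi_j(y)+\pi_j(y'))\,\|y'-y\|$.

Take $y=H^{j-1}$ and $y'=H^j$, which agree in row $j$. Apply Hölder's inequality with exponents $3/2$ and $3$, and use $\pi_j^{3/2}\le\pi_j$. By (4.4), the expected increments of $f$ and $g$ differ by at most
$$C\beta\lambda\big(j^{-2/3}+(n-j+1)^{-2/3}\big).$$
Adding this to (4.3) and summing over $j$, we obtain, uniformly in $t$,
$$|\mathbf Ef(U)-\mathbf Ef(G)|\le C\left(\beta^2\sqrt{\frac{\log n}m}+n\beta^3\lambda^3+n^{1/3}\beta\lambda\right)\le Cn^{-1/7}.\tag{4.6}$$

*Removing the smoothing.* Let $\varepsilon=3/\log n$, so that $e^{\beta\varepsilon}=n^3$. An array has at most $n^2$ entries. Hence $f(y)\ge1-1/n$ when $\max y\le t-\varepsilon$, and $f(y)\le1/n$ when $\max y\ge t+\varepsilon$. Applying (4.6) at the levels $t\pm\varepsilon$ gives
$$D(t-2\varepsilon)-Cn^{-1/7}\le\mathbf P(\max U<t)\le\mathbf P(\max U\le t)\le D(t+2\varepsilon)+Cn^{-1/7}.$$

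It remains to show that $D$ has Lipschitz constant at most $C\sqrt{\log n}$. Given the patterns and the $Z_{i0}$, the probability that $\max G\le t$ is a product $\prod_\nu\Phi(y_\nu)$ of at most $n^2$ factors. Each $y_\nu$ is affine in $t$ with slope at most $\sqrt2$. Using (4.1) and separating the cases $y\le2\sqrt{\log n}$ and $y>2\sqrt{\log n}$, we have
$$\phi(y)\le C\sqrt{\log n}\;Q(y)+n^{-2}\qquad\text{for all real }y.$$
The derivative of the product is therefore at most
$$C\sqrt{\log n}\,\sum_\nu Q(y_\nu)\prod_{\nu'\ne\nu}\Phi(y_{\nu'})+\sqrt2 .$$
The sum is the probability that exactly one of a family of independent events occurs, so it is at most $1$. ∎

Now let $m\le n$ and $\ell=m$. With $Z$ standard normal, define
$$\tau(z)=Q\!\left(\frac{t-\sqrt\rho\,z}{\sqrt{1-\rho}}\right),\qquad \bar\tau(z)=\frac{\tau(z)+\tau(-z)}2,$$
$$A(t)=\mathbf E\big(1-\tau(Z)\big)^m,\qquad B(t)=\mathbf E\big(1-\bar\tau(Z)\big)^m .$$
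Given $Z_{i0}=z$, the entries in row $i$ of $G$ exceed $t$ independently, each with probability $\bar\tau(z)$. Hence
$$D(t)=B(t)^n,\qquad\text{whereas}\qquad F(n,m)=A(h)^n.\tag{4.7}$$
The two expressions differ only through the signs $X_i^s$ in (4.2).

**Proposition 4.3.** *If $2\le m\le n$, then $0\le A(t)^n-B(t)^n\le C(\log n)^{-1/5}$ for every real $t$.*

**Proof.** Convexity of $x\mapsto(1-x)^m$ on $[0,1]$ and the symmetry of $Z$ give $B\le A$. Put $\delta=(\log n)^{-1/5}$, which we may assume is at most $1/2$. Define $a\ge b\ge0$ and $t_0$ by
$$nQ(a)=mQ(b)=\delta,\qquad t_0=\sqrt\rho\,a+\sqrt{1-\rho}\,b .$$
By (4.1), $a\sim\sqrt{2\log n}$. Let
$$\mu=\mathbf E\big(m\tau(Z);\,|Z|\le a\big)=\mathbf E\big(m\bar\tau(Z);\,|Z|\le a\big).$$

*Case $t\ge t_0$.* Here $m\tau(z)\le\delta$ for $|z|\le a$. For $0\le x\le1$ we have $mx-(mx)^2\le1-(1-x)^m\le mx$. Consequently
$$1-A\ge(1-\delta)\mu,\qquad 1-B\le\mu+2\delta/n .$$
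Thus $A\le e^{-\mu/2}$ and $A-B\le\delta\mu+2\delta/n$, which give
$$A^n-B^n\le nA^{n-1}(A-B)\le\delta\,n\mu\,e^{-(n-1)\mu/2}+2\delta\le C\delta .$$

*Case $t<t_0$.* Since $A$ is increasing, it suffices to show that $A(t_0)^n\le C\delta$. At the level $t_0$, the inequality $\rho\le1/2$ gives $\tau(a-u)\ge Q(b+u)$ for $u\ge0$. For $0\le u\le1$, the bounds (4.1) and $a\ge b$ give
$$\phi(a-u)\,Q(b+u)\ge c\,\phi(a)Q(b)\,e^{(a-b)u-u^2}\ge c\,a\,Q(a)Q(b).$$
Integrating over $u\in[0,1]$ shows that $n\mu\ge ca\delta^2\ge c(\log n)^{1/10}$ at this level. The bound $A\le e^{-\mu/2}$ from the first case now yields
$$A(t_0)^n\le\exp\big(-c(\log n)^{1/10}\big)\le C\delta.\tag{4.8}$$
∎

**Theorem 4.1.** *Under Assumption 2.1, there is an absolute constant $C$ such that, for all $n,m\ge2$,*
$$\left|\,\mathbf P(\mathbf S_m)-\left[\int_{-\infty}^{\infty}\Phi^m\!\left(\frac{h-\sqrt\rho\,z}{\sqrt{1-\rho}}\right)\phi(z)\,dz\right]^n\right|\le\frac C{(\log n)^{1/5}} .$$

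**Proof.** Suppose first that $\sqrt n\le m\le n$, and take $\ell=m$. By (2.1) and (4.2), $\mathbf P(\mathbf S_m)$ lies between $\mathbf P(\max U<h)$ and $\mathbf P(\max U\le h)$. Proposition 4.2, equation (4.7), and Proposition 4.3 give the result.

In the two remaining ranges, both quantities are close to $0$ or both are close to $1$. Conditioning on the $Z_{i0}$ shows that $F(n,m)$ is the probability that the $nm$ standard normal variables $\sqrt\rho\,Z_{i0}+\sqrt{1-\rho}\,Z_{is}$ are all at most $h$. Hence, for all $n,m\ge2$,
$$1-nm\,e^{-h^2/2}\le F(n,m)\le\Phi(h)^n.\tag{4.9}$$

If $m>n$, then $h<1$ and $F\le\Phi(1)^n$. Proposition 4.2 with $\ell=1$ gives $\mathbf P(\mathbf S_m)\le\Phi(1)^n+C(\log n)^{-1/2}$.

If $m<\sqrt n$, put $S=\sum_{j\ne i}v_j^s$. Given $\mathbf V^s$ and $X_i$, the margin $M_i^s$ equals $S$ plus a sum of $(m-1)S$ independent uniform signs. Since $\cosh x\le e^{x^2/2}$,
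$$\mathbf P(M_i^s\le0)\le\mathbf E\,e^{-M_i^s/m}\le\mathbf E\,e^{-S/(2m)}=\left(\frac{1+e^{-1/(2m)}}2\right)^{n-1}\le e^{-cn/m}.$$
By the union bound and (4.9), both $1-\mathbf P(\mathbf S_m)$ and $1-F$ are at most $n^2e^{-c\sqrt n}$. ∎

## 5. Results for the information capacity

The numerical capacities in [10] are obtained by inverting (3.1). Theorem 4.1 justifies this procedure for large $n$. Let $\mathbf J_\alpha$ be the largest $m\ge2$ with $F(n,m)\ge\alpha$, and let $e_n=C(\log n)^{-1/5}$ be the error bound in the theorem.

**Corollary 5.1.** *Fix $0<\alpha<1$. For all sufficiently large $n$,*
$$\mathbf J_{\alpha+e_n}\le\mathbf I_\alpha\le\mathbf J_{\alpha-e_n}.$$
*Moreover, $\mathbf I_\alpha\sim n/(8\log n)$ as $n\to\infty$.*

**Proof.** Fix $0<\gamma<1$. By (4.9), $F\to1$ uniformly for $2\le m\le(1-\gamma)n/(8\log n)$, and $F\to0$ uniformly for $m>n$.

For $(1+\gamma)n/(8\log n)\le m\le n$, we have $\rho\to1/2$ and $a\sim b\sim\sqrt{2\log n}$ uniformly. So $t_0\sim2\sqrt{\log n}$, and $h<t_0$ for large $n$. Then (4.8) gives $F\to0$ uniformly in this range as well.

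Both assertions now follow from Theorem 4.1. ∎

**Remark.** We have not computed the constant $C$, and we do not claim that the exponent $1/5$ is best possible. The theorem gives no numerical guarantee at the network sizes tabulated in [10].

## 6. Conclusion

For independent uniform patterns, the formula of Lee, Kothari, and Shin approximates the probability of storing all the patterns, with an error that vanishes as $n\to\infty$ uniformly in $m\ge2$. The proof rests on two comparisons. Replacing the signals one neuron at a time produces independent Gaussian rows, and a one-dimensional estimate shows that the signs within those rows can be dropped.
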